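# A Sharp Threshold for Common Solutions of the Strongly Monotone Vector Complementary Problem and the Weak Minimal Element Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The solution of a strictly monotone scalar complementary problem is a minimal element of its feasible set. For $Z$-maps, under regularity and growth conditions, it is even the least element; see Cryer and Dempster [4], Riddell [12], and Schaible and Yao [14]. Chen and Yang [3] extended this circle of problems to vector-valued maps, where there are two natural feasible sets.

For the weak feasible set, their Theorem 4.1 gives conditions under which the vector complementary problem and the weak minimal element problem are both solvable, possibly at different points. To obtain a *common* solution, their Theorem 4.2 passes to a smaller feasible set and assumes that the positive vector complementary problem is solvable. With $m$ criteria, this assumption says that the solution of one scalar problem happens to be feasible for all the others. Yang [15] proved minimality for solutions of the positive problem and of the strong vector variational inequality, which are again feasible for all criteria at once. Least elements under $Z$-conditions are studied in [5] and variable orders in [9], and [7] is a survey. To our knowledge, these works do not determine when a common solution exists for the weak feasible set, or how hard it is to find a weak minimal element.

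In this paper we find the limit of such an improvement for $m\ge2$ Lipschitz, strongly monotone criteria. We call a map $\delta$-isotone if each of its scalarizations sends positive increments to within the angle $\arcsin\delta$ of the positive cone. Put
$$K_m=\frac{\sqrt m+1}{\sqrt m-1}.$$

(1) If $\delta\le1/\sqrt m$, a common solution exists in every Hilbert space ordered by a closed convex acute cone with nonempty interior. For every $\delta\in(1/\sqrt m,1)$ there is an example on $\mathbb R^{4m}_+$ in which no solution of the vector complementary problem is weakly minimal.

(2) For gradients of strongly convex functions with condition number at most $\kappa$, a common solution exists in the same spaces if $\kappa\le K_m$. It can fail to exist on $\mathbb R^{2m}_+$ for every $\kappa>K_m^2$. The critical condition number is therefore $1+\Theta(m^{-1/2})$. We leave the range $K_m<\kappa\le K_m^2$ open.

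(3) The same thresholds govern the cost of approximating a weak minimal element on $\mathbb R^n_+$. Let $m$, the accuracy and the Lipschitz constant be fixed, let the monotonicity modulus be $1$, and let the values at the origin have norm $O(\sqrt n)$. If $\delta\le1/\sqrt m$ or $\kappa\le K_m$, polynomially many evaluations of the map suffice. If $\delta>1/\sqrt m$ or $\kappa>K_m^2$, then for suitable values of the constants every randomized algorithm needs $e^{\Omega(n)}$ evaluations. On either side, $O(\log n)$ evaluations approximate a solution of the vector complementary problem.

Let $X\neq\{0\}$ be a real Hilbert space and $C\subset X$ a closed convex cone with $\operatorname{int}C\ne\emptyset$. Write $x\le y$ if $y-x\in C$, and $x<y$ if $y-x\in\operatorname{int}C$. We assume throughout that $C$ is *acute*:
$$C\subset C^*=\{b\in X\mid\langle b,a\rangle\ge0\text{ for all }a\in C\}.$$
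In a Hilbert space this is equivalent to the monotonicity of the norm required in [3, Theorem 4.1]. The open ball is denoted by $B(x,\varepsilon)$, and $\mathbf 1=(1,\dots,1)$.

The range space is $\mathbb R^m$, $m\ge2$, ordered by $P=\mathbb R^m_+$. A map $T:X\to L(X,\mathbb R^m)$ is given by criteria $T_1,\dots,T_m:X\to X$ through $(T(x),v)=(\langle T_i(x),v\rangle)_{i\le m}$. Let $\Delta$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Delta$ put $T_\lambda=\sum\lambda_iT_i$. The weak feasible set is
$$\mathcal F=\{x\in C\mid (T(x),v)\notin-\operatorname{int}P\text{ for all }v\in C\}.$$
By the separation theorem,
$$\mathcal F=\{x\in C\mid T_\mu(x)\in C^*\text{ for some }\mu\in\Delta\}.$$
In particular, $\mathcal F$ is closed. We consider the following problems from [3].

**(VVIP)** Find $x\in C$ such that $(T(x),y-x)\notin-\operatorname{int}P$ for all $y\in C$.

**(VCP)** Find $x\in\mathcal F$ such that $(T(x),x)\notin\operatorname{int}P$.

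**(WMEP)** Find $x\in\mathcal F$ such that no $y\in\mathcal F$ satisfies $y<x$.

**(VUMP)** Given $f:X\to\mathbb R^m$, find $x\in C$ such that $f(y)-f(x)\notin-\operatorname{int}P$ for all $y\in C$.

A solution of (VVIP) solves (VCP), as one sees by taking $y=0$ and $y\in x+C$. If $T=Df$ with $f$ convex, then (VVIP) and (VUMP) have the same solutions [3, Proposition 4.1].

We call $T$ *regular*, with constant $L\ge1$, if for all $i,x,y$,
$$\langle T_i(x)-T_i(y),x-y\rangle\ge\|x-y\|^2,\qquad\|T_i(x)-T_i(y)\|\le L\|x-y\|.$$
We call $T$ *$\kappa$-conditioned* if $T_i=\nabla f_i$, where $f_i-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-f_i$ are convex. Such a map is regular with $L=\kappa$. The modulus $1$ is only a normalization, since multiplying the criteria by positive constants changes none of the four problems.

Let $T$ be regular. Then
$$x\mapsto\operatorname{proj}_C\big(x-L^{-2}T_\lambda(x)\big)\tag{1.1}$$
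is a contraction with factor $(1-L^{-2})^{1/2}$. Its fixed point $x(\lambda)$ is the unique $x\in C$ with $\langle T_\lambda(x),y-x\rangle\ge0$ for all $y\in C$. Hence $x(\lambda)$ solves (VVIP) and (VCP). If $\|T_i(0)\|\le G$ for all $i$, strong monotonicity gives $\|x(\lambda)\|\le G$ and
$$\|x(\lambda)-x(\mu)\|\le\|(T_\lambda-T_\mu)(x(\lambda))\|\le(1+L)G\|\lambda-\mu\|_1.\tag{1.2}$$
The same contraction argument on the whole space shows that $T_\lambda$ is a bijection of $X$ with a nonexpansive inverse.

Besides the theorems of Brouwer and Carathéodory, we use two classical results.

**Moreau's Theorem [10].** *Let $\varphi$ be a proper, lower semicontinuous, convex function on a Hilbert space. The minimum $E(x)=\min_\pi\{\varphi(\pi)+\frac12\|\pi-x\|^2\}$ is attained at a unique point $\Pi(x)$, characterized by $x-\Pi(x)\in\partial\varphi(\Pi(x))$. The map $\Pi$ is nonexpansive, $\nabla E=I-\Pi$, and both $E$ and $\frac12\|\cdot\|^2-E$ are convex.*

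**Hoeffding's Inequality [8].** *If the $\omega_k$ are independent uniform signs and $\sum a_k^2\le V$, where $V>0$, then $\Pr\{\sum\omega_ka_k>s\}\le e^{-s^2/(2V)}$ for $s>0$.*

## 2. Existence of a Common Solution

In this section we show that every domination in $\mathcal F$ leaves a trace in a fixed open cone. A fixed point argument then gives a weight $\lambda$ for which $x(\lambda)$ is not dominated.

**Definition 2.1.** Let $0\le\delta<1$. The map $T$ is *$\delta$-isotone* if
$$\operatorname{dist}\big(T_\lambda(x)-T_\lambda(y),C\big)\le\delta\,\|T_\lambda(x)-T_\lambda(y)\|\qquad\text{whenever }x\ge y,\ \lambda\in\Delta.$$

**Lemma 2.1.** *Let $0\le\delta<1$. If $w\in C$ and $\|d\|\le\delta\|w\|$, then $\operatorname{dist}(w+d,C)\le\delta\|w+d\|$. Consequently, a $\kappa$-conditioned map is $\delta$-isotone with $\delta=(\kappa-1)/(\kappa+1)$.*

*Proof.* The first assertion follows from the identity
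$$\delta^2\|w+d\|^2-\|w+d-(1-\delta^2)w\|^2=(1-\delta^2)\big(\delta^2\|w\|^2-\|d\|^2\big).$$
If $T$ is $\kappa$-conditioned, then $T_\lambda-\frac{\kappa+1}2I$ is Lipschitz with constant $\frac{\kappa-1}2$. This is a standard form of the Baillon–Haddad theorem [1, Chapter 18]. Now apply the first assertion with $w=\frac{\kappa+1}2(x-y)$. ∎

Define
$$\Gamma_0=\{g\in X\mid\operatorname{dist}(g,C)<\|g\|/\sqrt m\},\qquad\Gamma=\Gamma_0+C^*.$$
The set $\Gamma$ is open and invariant under positive scalars. It need not be convex, and the next lemma takes the place of convexity.

**Lemma 2.2.** *A sum of $k$ elements of $\Gamma$, where $1\le k\le m$, is never zero.*

*Proof.* By splitting one term into equal parts, we may assume $k=m$. Write each term as an element of $\Gamma_0$ plus some $b_j\in C^*$, and let $a_j$ be the projection of that element onto $C$. Then the terms are $g_j=a_j+c_j+b_j$, where
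$$c_j\perp a_j,\qquad(m-1)\|c_j\|^2<\|a_j\|^2.$$
Put $s=\sum a_j\in C$, $A=\sum\|a_j\|^2$ and $D=\|s\|^2$. Since $C$ is acute, $\langle s,a_j\rangle\ge\|a_j\|^2$. Hence $0<A\le D$, and the component of $s$ orthogonal to $a_j$ has squared norm at most $D-\|a_j\|^2$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_j\langle c_j,s\rangle\Big)^2\le(mD-A)\sum_j\|c_j\|^2<\frac{A(mD-A)}{m-1}\le D^2.$$
The last step is the inequality $(D-A)((m-1)D-A)\ge0$. Therefore
$$\Big\langle\sum_jg_j,s\Big\rangle\ge D+\sum_j\langle c_j,s\rangle>0.\qquad∎$$

**Lemma 2.3.** *Let $T$ be regular and $\delta$-isotone with $\delta\le1/\sqrt m$. If $T_\mu(y)\in C^*$ and $B(x,\varepsilon)\subset y+C$, then $B(T_\mu(x),\varepsilon)\subset\Gamma$.*

*Proof.* Since $T_\mu^{-1}$ is nonexpansive, every point of $B(T_\mu(x),\varepsilon)$ equals $T_\mu(x')$ for some $x'\ge y$. Hence the open ball $B(T_\mu(x)-T_\mu(y),\varepsilon)$ lies in
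$$\Gamma_1=\{g\mid\operatorname{dist}(g,C)\le\|g\|/\sqrt m\}.$$
It remains to show that $\operatorname{int}\Gamma_1\subset\Gamma_0$. The origin is not an interior point, because $\operatorname{dist}(-a,C)=\|a\|$ for $a\in C$. Let $0\ne g\in\Gamma_1\setminus\Gamma_0$, and write $g=a+c$ with $a=\operatorname{proj}_Cg$. Then $(m-1)\|c\|^2=\|a\|^2>0$. For $s>0$, the point $a+(1+s)c$ has the same projection $a$ and lies outside $\Gamma_1$. So $g$ is not an interior point either. ∎

**Definition 2.2.** For a regular map $T$, a weight $\lambda\in\Delta$ is *certified* if $x(\lambda)\notin\operatorname{int}C$, or if $T_\mu(x(\lambda))\notin\Gamma$ for all $\mu\in\Delta$.

**Lemma 2.4.** *Every regular map has a certified weight.*

*Proof.* We use Browder's partition of unity argument [2]. Suppose no weight is certified. Then every $x(\lambda)$ is an interior point of $C$, so $T_\lambda(x(\lambda))=0$. Moreover, the sets
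$$U_\mu=\{\lambda\in\Delta\mid T_\mu(x(\lambda))\in\Gamma\}$$
cover $\Delta$, and they are relatively open by (1.2).

Take a partition of unity $(\phi_j)$ subordinate to a finite subcover $(U_{\mu^j})$. The map $\lambda\mapsto\sum\phi_j(\lambda)\mu^j$ has a fixed point $\lambda$. This point lies in the convex hull of those $\mu^j$ for which $\lambda\in U_{\mu^j}$. Since $\dim\Delta=m-1$, at most $m$ of them are needed, say $\lambda=\sum s_j\mu^j$ with $s_j>0$. Then
$$0=T_\lambda(x(\lambda))=\sum_js_jT_{\mu^j}(x(\lambda)),$$
contrary to Lemma 2.2. ∎

**Theorem 2.1.** *Let $C$ be a closed convex acute cone with nonempty interior in a Hilbert space. Let $T$ be regular and $\delta$-isotone, with $m\ge2$ criteria and $\delta\le1/\sqrt m$. Then (VVIP), (VCP) and (WMEP) have a common solution.*

*Proof.* Let $\lambda$ be certified. The point $x=x(\lambda)$ solves (VVIP) and (VCP). Suppose $y\in\mathcal F$ and $y<x$, and choose $\mu$ with $T_\mu(y)\in C^*$. Then $x\in\operatorname{int}C$, and $T_\mu(x)\in\Gamma$ by Lemma 2.3. This contradicts the choice of $\lambda$. ∎

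**Corollary 2.1.** *Let $C$ be as in Theorem 2.1, and let $T=Df$ be $\kappa$-conditioned with $\kappa\le K_m$. Then (VVIP), (VCP), (WMEP) and (VUMP) have a common solution.*

*Proof.* The condition $\kappa\le K_m$ is equivalent to $(\kappa-1)/(\kappa+1)\le1/\sqrt m$. Apply Lemma 2.1 and Theorem 2.1. ∎

## 3. The Nonexistence of a Common Solution above the Threshold

From now on $X=\mathbb R^n$ and $C=C^*=\mathbb R^n_+$.

**Theorem 3.1.** *Let $m\ge2$. In each of the following cases there is a map $T$ for which (VVIP), (VCP) and (WMEP) are all solvable, but no solution of (VCP) solves (WMEP):*

(A) *$\kappa>K_m^2$ is given, $n=2m$, and $T=Df$ is $\kappa$-conditioned;*

(B) *$\delta\in(1/\sqrt m,1)$ is given, $n=4m$, and $T$ is regular and $\delta$-isotone.*

*In both cases the criteria $T_i$ differ from one another by constant vectors.*

We prove the theorem through three propositions. The construction has a size parameter $N$. The value $N=1$ suffices here, and large $N$ is needed in Section 4.

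Fix $\kappa>K_m^2$; in case (B) take $\kappa=2K_m^2$. Put $t=1/\sqrt m$, so that $K_m=(1+t)/(1-t)$. Choose $\alpha,\beta>0$ with $K_m<\beta/\alpha<\kappa/K_m$. Then choose $\eta>0$ so small that
$$\gamma:=t\big(\beta(1-t)-\alpha(1+t)-\eta t\big)>0,\qquad\gamma':=t\Big(\alpha(1-t)-\frac\beta\kappa(1+t)-\eta t\Big)>0.$$
Put
$$r=\alpha+\beta+\eta,\qquad r'=\alpha+\beta/\kappa+\eta,\qquad\ell=r+r'.$$
After multiplying $\alpha,\beta,\eta$ by a common factor, we may assume $\ell\le1/m$. None of these constants depends on $N$.

Let $H=\mathbb R^{2mN}$, with coordinates indexed by $(j,k,\pm)$, where $j\le m$ and $k\le N$. We use the rescaled inner product $[x,y]=\langle x,y\rangle/(2N)$ and its norm $|\cdot|$. This rescaling does not affect whether a map is regular, $\delta$-isotone or $\kappa$-conditioned.

The coordinates with first index $j$ form the $j$th *block*, and $e_j$ denotes its indicator vector. Given signs $\omega=(\omega_{jk})$, let $\sigma_j$ have the entry $\pm\omega_{jk}$ at $(j,k,\pm)$ and vanish outside block $j$. The vectors $e_1,\dots,e_m,\sigma_1,\dots,\sigma_m$ are orthonormal, and $e_j\pm\sigma_j\ge0$. Put
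$$p=t\mathbf 1,\qquad z_j=e_j-t^2\mathbf 1,\qquad z_\lambda=\sum_j\lambda_jz_j.$$
Then $|p|=1$, $\sum z_j=0$, and $[z_\lambda,p]=[z_\lambda,\sigma_j]=[p,\sigma_j]=0$. On block $j$, the entries of $z_\lambda$ equal $\lambda_j-1/m\in(-1,1)$.

Let $Q=[-1,1]^{2mN}$, and let $c_a$ denote coordinatewise truncation to $[-a,a]$. Define
$$h_0(x)=\max\{0,-[x,p]\},\qquad h_\omega(x)=\max\Big\{h_0(x),\ \max_j\,[x,\sigma_j-p]-\eta\Big\},$$
$$\Pi_\omega(x)=\operatorname*{argmin}_{\pi\in Q}\Big\{h_\omega(\pi)+\tfrac12|\pi-x|^2\Big\},\qquad S_\omega(x)=\frac{x+(\kappa-1)\Pi_\omega(x)}\kappa.$$
Define $\Pi_0$ and $S_0$ in the same way from $h_0$. They do not depend on the signs.

By Moreau's theorem, $\kappa S_\omega$ is the gradient of $g=\frac\kappa2|\cdot|^2-(\kappa-1)E$, where $E$ is the minimum value above. Both $g-\frac12|\cdot|^2$ and $\frac\kappa2|\cdot|^2-g$ are convex. The optimality condition reads
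$$\pi=\Pi_\omega(x)\iff\pi=c_1(x-\xi)\ \text{ for some }\xi\in\partial h_\omega(\pi).\tag{3.1}$$
Every such $\xi$ is a convex combination of $0$, $-p$ and the vectors $\sigma_j-p$, so $\|\xi\|_\infty\le2$. Hence $c_1(x-\xi)=c_1(c_3(x)-\xi)$, and therefore $\Pi_\omega=\Pi_\omega\circ c_3$. In particular,
$$|\Pi_\omega(x)-\Pi_\omega(\tilde x)|\le|c_3(x)-c_3(\tilde x)|.\tag{3.2}$$
The same statements hold for $\Pi_0$ and $S_0$.

**Proposition 3.1.** *Let $\lambda\in\Delta$.*

(i) *$S_\omega(z_\lambda)=S_0(z_\lambda)=z_\lambda$.*

(ii) *If $S_0(x)\ge z_\lambda$, then $x\ge z_\lambda$.*

(iii) *Fix $\hat x\in H$ and choose $\omega$ uniformly at random. With probability at least $1-me^{-N\eta^2/8}$, the maps $S_\omega$ and $S_0$ agree on the whole cube $\|x-\hat x\|_\infty\le\eta t/2$.*

*Proof.* (i) The functions $h_0$ and $h_\omega$ are nonnegative and vanish at $z_\lambda\in Q$. So $\Pi_0$ and $\Pi_\omega$ fix $z_\lambda$.

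(ii) Write $z=z_\lambda$ and $\pi=\Pi_0(x)$. By (3.1), $\pi=c_1(x+s\mathbf 1)$ for some $s\ge0$, and $s>0$ is possible only if $[\pi,p]\le0$.

Suppose $\pi^{(i)}\le z^{(i)}$ at some coordinate $i$. Then $\pi^{(i)}<1$, so $x^{(i)}+s\le\pi^{(i)}$, and
$$\kappa z^{(i)}\le x^{(i)}+(\kappa-1)\pi^{(i)}\le\kappa\pi^{(i)}-s.$$
This forces $\pi^{(i)}=z^{(i)}$ and $s=0$. Thus $\pi\ge z$ in all cases. If $s>0$, then $\pi>z$, which gives $[\pi,p]>0$, a contradiction. Hence $s=0$ and $c_1(x)\ge z>-\mathbf 1$. It follows that $x\ge z$.

(iii) Since $\Pi_0(\hat x)\in Q$, we have $[\Pi_0(\hat x),\sigma_j]=\sum_k\omega_{jk}a_k$ with fixed numbers $|a_k|\le1/N$. By Hoeffding's inequality, with the stated probability this quantity is at most $\eta/2$ for every $j$.

For $x$ in the cube, $|x-\hat x|\le\eta/2$, so $[\Pi_0(x),\sigma_j]\le\eta$ for every $j$. Then $h_\omega$ and $h_0$ agree at $\Pi_0(x)$. Since $h_\omega\ge h_0$ everywhere, $\Pi_\omega(x)=\Pi_0(x)$. ∎

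The next proposition gives, strictly below each $z_\lambda$, a point which is feasible for another weight.

**Proposition 3.2.** *Let $\lambda\in\Delta$ and choose $j$ with $\lambda_j\ge1/m$. Then $z_\lambda-\ell z_j=z_\mu$ for some $\mu\in\Delta$, and the point*
$$x'=z_\lambda-r(e_j-\sigma_j)-\gamma\mathbf 1\tag{3.3}$$
*satisfies $S_\omega(x')\ge z_\mu$ and $-2\cdot\mathbf 1\le x'\le z_\lambda-\gamma\mathbf 1$.*

*Proof.* To obtain $\mu$, remove the mass $\ell\le1/m$ from $\lambda_j$ and distribute it equally among all $m$ weights. The same operation with mass $r$ gives $\nu\in\Delta$ with
$$z_\nu=z_\lambda-rz_j=z_\mu+r'z_j.$$
Put
$$\pi=z_\nu+(\alpha+\eta)\sigma_j+\alpha p.$$
The entries of $z_\nu$ lie in $[-1/m,1-1/m]$, and $2\alpha+\eta\le r\le1/m$. Hence $\pi\in Q$.

We have $[\pi,p]=\alpha$ and $[\pi,\sigma_j-p]=\eta$, while $[\pi,\sigma_i-p]=-\alpha$ for $i\ne j$. So $h_\omega(\pi)=0$, and both $0$ and $\sigma_j-p$ belong to $\partial h_\omega(\pi)$. Since $\beta\le1/2$, so does $\beta(\sigma_j-p)$.

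Using $\gamma=(\beta-\alpha)t-rt^2$, we find
$$\pi+\beta(\sigma_j-p)=z_\lambda-rz_j+r\sigma_j-(\beta-\alpha)t\mathbf 1=x'.$$
Thus $x'\ge-2\cdot\mathbf 1$, and $\Pi_\omega(x')=\pi$ by (3.1). Using $\gamma'=(\alpha-\beta/\kappa)t-r't^2$, we obtain
$$S_\omega(x')=\pi+\frac\beta\kappa(\sigma_j-p)=z_\mu+r'(e_j+\sigma_j)+\gamma'\mathbf 1\ge z_\mu.$$
The upper bound on $x'$ is immediate from (3.3). ∎

These two propositions suffice for case (A). For case (B) we add a second group of variables. Its increments leave the cone by an angle just above the threshold, and they are much larger than the non-isotone part of the increments of $S_\omega$. We record both cases in one form.

**Proposition 3.3.** *Let $n=2mN$ in case (A) and $n=4mN$ in case (B). There are positive constants $L,\rho_0,\gamma_0$, independent of $N$ and $\omega$, maps $R_0,R_\omega:\mathbb R^n\to\mathbb R^n$, and vectors $q_1,\dots,q_m$ with the following properties. Here $q_\lambda=\sum\lambda_iq_i$, and neither $R_0$ nor the $q_i$ depend on $\omega$.*

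(R1) *The map with criteria $R_\omega-q_i$ is regular with constant $L$. It is $\kappa$-conditioned in case (A) and $\delta$-isotone in case (B). The same holds for $R_0$. Moreover $R_\omega(0)=R_0(0)=0$, $\langle q_i,\mathbf 1\rangle=0$, and $\|q_i\|_\infty$ is bounded independently of $N$.*

(R2) *For every $\lambda\in\Delta$ there is $y^\lambda$ with $R_\omega(y^\lambda)=R_0(y^\lambda)=q_\lambda$.*

(R3) *If $R_0(y)\ge q_\lambda$, there are $y'$ and $\mu\in\Delta$ with $R_\omega(y')\ge q_\mu$ and $-\rho_0\mathbf 1\le y'\le y-\gamma_0\mathbf 1$.*

(R4) *For each fixed $\hat y$, with probability at least $1-me^{-N\eta^2/8}$, the maps $R_\omega$ and $R_0$ agree on the cube $\|y-\hat y\|_\infty\le\gamma_0$.*

*Proof.* In case (A) take
$$R_\omega=\kappa S_\omega,\quad R_0=\kappa S_0,\quad q_i=\kappa z_i,\quad y^\lambda=z_\lambda,$$
with $L=\kappa$, $\rho_0=2$ and $\gamma_0=\min\{\gamma,\eta t/2\}$. All four properties follow from Propositions 3.1 and 3.2. Note that $z_\lambda=0$ at the barycenter of $\Delta$.

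Consider case (B). Fix $\delta'\in(t,\delta)$ and put $\tau=\ell t(\delta'-t)/9$. For $x\in H$ define
$$\underline x_j=\frac1N\sum_k\min\{x_{jk+},x_{jk-}\},\qquad\overline x_j=\frac1N\sum_k\max\{x_{jk+},x_{jk-}\},$$
$$v(x)=\frac\ell{2r}\sum_j\Big(-\underline x_j-\sum_{i\ne j}\overline x_i-m\gamma\Big)_+e_j.$$
The map $v$ reverses the order and vanishes at every $z_\lambda$. Hence $v(x)=0$ whenever $x\ge z_\lambda$.

At the point $x=x'$ of (3.3), we have $\overline x_i=\lambda_i-1/m-\gamma$ for all $i$. Also $\underline x_i=\overline x_i$ for $i\ne j$, and $\underline x_j=\overline x_j-2r$. Therefore $v(x')=\ell e_j$.

Put
$$W(x)=-v(x)+\delta'|v(x)|\,p+\tau c_3(x).$$
Since $-\ell e_j+\delta'\ell p=-\ell z_j+9\tau\mathbf 1$, we obtain
$$W(z_\lambda)=\tau z_\lambda,\qquad W(x)\le3\tau\mathbf 1\ \text{ if }x\ge z_\lambda,\qquad W(x')\ge-\ell z_j+6\tau\mathbf 1.\tag{3.4}$$
The map $W$ does not depend on $\omega$. The functions $\underline x_j$ and $\overline x_j$ are $2$-Lipschitz for $|\cdot|$, so $W$ has a Lipschitz constant $\Lambda$ independent of $N$.

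Set $M=\kappa(\Lambda^2+1)$ and $\zeta=\tau(\delta-\delta')/M<1$. Write the points of $\mathbb R^n=H\times H$ as $y=(u,x/\zeta)$, and define
$$R_\omega(u,x/\zeta)=\big(u+W(x),\ \zeta MS_\omega(x)\big),\qquad q_i=(z_i,\ \zeta Mz_i).$$
Define $R_0$ in the same way from $S_0$. At the end we multiply $R_\omega$, $R_0$ and the $q_i$ by $2/\zeta^2$, which serves only to normalize the modulus.

*Property (R1).* Let $\mathrm d$ denote the increment of a quantity between two points. Since $S_\omega$ is strongly monotone with modulus $1/\kappa$,
$$[\mathrm dR_\omega,\mathrm dy]\ge|\mathrm du|^2-\Lambda|\mathrm du||\mathrm dx|+\frac M\kappa|\mathrm dx|^2\ge\frac12\big(|\mathrm du|^2+|\mathrm dx|^2\big)\ge\frac{\zeta^2}2|\mathrm dy|^2.$$
The Lipschitz constant of $R_\omega$ is bounded independently of $N$ and $\omega$. So the rescaled map is regular.

Now let $\mathrm du\ge0$ and $\mathrm dx\ge0$. Write $\mathrm dR_\omega=(w_1,w_2)+(d_1,d_2)$, where
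$$w_1=\mathrm du-\mathrm dv+\tau\,\mathrm dc_3,\qquad w_2=\frac{\zeta M}\kappa\,\mathrm dx,$$
$$d_1=\delta'(\mathrm d|v|)\,p,\qquad d_2=\zeta M\frac{\kappa-1}\kappa\,\mathrm d\Pi_\omega.$$
The three vectors $\mathrm du$, $-\mathrm dv$ and $\tau\,\mathrm dc_3$ are nonnegative. Hence $(w_1,w_2)\ge0$, and each of the three has norm at most $|w_1|$. Together with (3.2), this gives
$$|d_1|\le\delta'|w_1|,\qquad|d_2|\le\frac{\zeta M}\tau|w_1|=(\delta-\delta')|w_1|.$$
Every scalarization $R_\omega-q_\lambda$ has the increment $\mathrm dR_\omega$, so the map is $\delta$-isotone by Lemma 2.1. The same proof applies to $R_0$. The remaining assertions of (R1) are immediate.

*Property (R2).* Take $y^\lambda=((1-\tau)z_\lambda,\ z_\lambda/\zeta)$, and use (3.4) and Proposition 3.1(i).

*Property (R3).* Let $R_0(u,x/\zeta)\ge q_\lambda$. The second component and Proposition 3.1(ii) give $x\ge z_\lambda$. The first component and (3.4) then give $u\ge z_\lambda-3\tau\mathbf 1$.

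Take $x'$ and $\mu$ from Proposition 3.2, and put $u'=z_\lambda-6\tau\mathbf 1$ and $y'=(u',x'/\zeta)$. Then
$$u'+W(x')\ge z_\lambda-\ell z_j=z_\mu,\qquad S_\omega(x')\ge z_\mu.$$
Thus $R_\omega(y')\ge q_\mu$. The bounds on $y'$ hold with $\rho_0=2/\zeta$ and $\gamma_0=\min\{\gamma,3\tau,\eta t/2\}$.

*Property (R4).* This follows from Proposition 3.1(iii), because $\zeta<1$ and $W$ does not depend on $\omega$. ∎

For $\rho\ge\rho_0$, let $T^\omega$ be the map with criteria
$$T_i^\omega(x)=R_\omega(x-\rho\mathbf 1)-q_i.\tag{3.5}$$
Translation preserves regularity, $\kappa$-conditioning and $\delta$-isotonicity. Each point $y'$ supplied by (R3) gives a feasible point $\rho\mathbf 1+y'$ for $T^\omega$.

*Proof of Theorem 3.1.* Take $N=1$, any $\omega$, and $\rho\ge\rho_0$ with $\max_i\|q_i\|^2<4\rho\gamma_0$. Let $T=T^\omega$. The points $x(\lambda)$ solve (VVIP) and (VCP). The function $\langle x,\mathbf 1\rangle$ attains its minimum on the nonempty closed set $\mathcal F\subset\mathbb R^n_+$, and any minimizer solves (WMEP).

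Let $x=\rho\mathbf 1+y$ be any solution of (VCP). Then there are $\lambda$ and $i$ such that
$$b:=R_\omega(y)-q_\lambda\ge0,\qquad\langle R_\omega(y)-q_i,\ \rho\mathbf 1+y\rangle\le0.$$
By (R1), the vectors $q_i$ and $q_\lambda$ are orthogonal to $\mathbf 1$, and $\langle R_\omega(y),y\rangle\ge\|y\|^2$. Hence
$$\rho\langle b,\mathbf 1\rangle\le\langle q_i,y\rangle-\|y\|^2\le\|q_i\|^2/4.$$
By (R2) and strong monotonicity,
$$\|y-y^\lambda\|\le\|b\|\le\langle b,\mathbf 1\rangle<\gamma_0.$$
Applying (R3) to $y^\lambda$ gives a point $y'\le y^\lambda-\gamma_0\mathbf 1<y$ with $\rho\mathbf 1+y'\in\mathcal F$. So $x$ does not solve (WMEP). ∎

*Remark.* (1) Case (B) shows that the constant $1/\sqrt m$ in Theorem 2.1 is exact for every $m\ge2$. The maps in this case are not claimed to be gradients.

(2) For two convex criteria, a common solution exists when $\kappa\le3+2\sqrt2$. It can fail to exist on $\mathbb R^4_+$ when $\kappa>17+12\sqrt2$. Since $K_m\to1$, no bound $\kappa>1$ suffices for all $m$.

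(3) There is no conflict with [3, Theorem 4.2], which concerns the smaller feasible set. Case (A) shows that its hypotheses on $T$, namely strict monotonicity and a convex potential, do not give a common solution for $\mathcal F$, even when every one of the problems is solvable.

## 4. The Number of Evaluations Needed to Find a Weak Minimal Element

Above the threshold, a solution of (VCP) need not lead to a weak minimal element. In this section we show that no other efficient method exists, while below the threshold one does.

We work in the oracle model of Nemirovsky and Yudin [11]. An algorithm adaptively chooses points $x\in\mathbb R^n$ and receives $T_1(x),\dots,T_m(x)$. Only these evaluations are counted. Lower bounds for reaching Pareto stationarity, which corresponds to (VVIP), are given in [13]. Our bounds concern (WMEP).

Let $\mathcal T(n,L,G)$ be the class of regular maps on $\mathbb R^n$ with constant $L$ and with $\|T_i(0)\|\le G$ for all $i$.

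**Definition 4.1.** A point $x$ is an *$\varepsilon$-solution* of (WMEP) if $\|x-\bar x\|_\infty\le\varepsilon$ for some $\bar x\in\mathcal F$, and no $y\in\mathcal F$ satisfies $y<x-\varepsilon\mathbf 1$.

**Theorem 4.1.** *Let $m\ge2$, $\delta\le1/\sqrt m$ and $0<\varepsilon\le G$. There is a deterministic algorithm which finds an $\varepsilon$-solution for every $\delta$-isotone $T\in\mathcal T(n,L,G)$ with*
$$O\big((G/\varepsilon)^{m-1}\log(2G/\varepsilon)\big)$$
*evaluations. For $m=2$, $O(\log^2(2G/\varepsilon))$ evaluations suffice. The implied constants depend only on $m$ and $L$. In particular, these bounds hold for $\kappa$-conditioned maps in this class with $\kappa\le K_m$.*

*Proof.* *Reject* a point $x$ if $x>\varepsilon\mathbf 1$ and $B(T_\mu(x),\varepsilon)\subset\Gamma$ for some $\mu\in\Delta$. Otherwise *accept* it. This test needs one evaluation.

If $y\in\mathcal F$ and $y<x-\varepsilon\mathbf 1$, then $x>\varepsilon\mathbf 1$ and $B(x,\varepsilon)\subset y+C$, so $x$ is rejected by Lemma 2.3. Hence an accepted point within distance $\varepsilon$ of $\mathcal F$ is an $\varepsilon$-solution.

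On the other hand, suppose $x$ is rejected with witness $\mu$, and $\|x-x(\lambda)\|<\varepsilon/L$. Then
$$x(\lambda)\in\operatorname{int}C,\qquad T_\mu(x(\lambda))\in\Gamma.\tag{4.1}$$
So if $\lambda$ is certified, every point at distance less than $\varepsilon/L$ from $x(\lambda)$ is accepted.

Iterating (1.1) from the origin gives a point $\tilde x(\lambda)$ within $\varepsilon/(3L)$ of $x(\lambda)$ after $O(\log(2G/\varepsilon))$ evaluations. Take an $\ell_1$-net of $\Delta$ with mesh $\varepsilon/(6L^2G)$ and $O((G/\varepsilon)^{m-1})$ points, and test $\tilde x(\lambda)$ at each of them. By Lemma 2.4 and (1.2), one of these points is accepted.

For $m=2$, identify $\lambda=(s,1-s)$ with $s$, and put $w(s)=(T_1-T_2)(x(s))$. If $x(s)$ is an interior point of $C$, then $T_{s'}(x(s))=(s'-s)w(s)$. By (4.1), a rejection of $\tilde x(s)$ therefore tells us which of the conditions
$$w(s)\in\Gamma,\qquad-w(s)\in\Gamma$$
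holds. Both conditions are open in $s$, and they exclude each other by Lemma 2.2. A rejection at $s=0$ gives the first, and a rejection at $s=1$ gives the second.

By connectedness, between two points of opposite type there is a point where neither condition holds. Such a point is certified. Bisection, keeping endpoints of opposite type, thus reaches an accepted point after $O(\log(2G/\varepsilon))$ steps. ∎

For the lower bound we use a known device: a random partition of the coordinates is hidden in a function that looks symmetric to almost every query. See, for example, Feige, Mirrokni and Vondrák [6]. In our construction, property (R3) shows that the hidden points dominate *all* the feasible points of the symmetric problem.

**Theorem 4.2.** *Fix $m\ge2$, and fix either* (A) *$\kappa>K_m^2$ or* (B) *$\delta\in(1/\sqrt m,1)$. There are positive constants $L,G_0,\varepsilon,c$, depending only on these data, such that the following holds for every $n$ divisible by $4m$.*

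*Suppose a randomized algorithm makes at most $k$ evaluations. Suppose it returns an $\varepsilon$-solution of (WMEP) with probability at least $1/2$ for every $T\in\mathcal T(n,L,G_0\sqrt n)$ which is $\kappa$-conditioned in case* (A), *or $\delta$-isotone in case* (B). *Then*
$$k\ge\frac{e^{cn}}{2m}-1.$$

*Proof.* Use the maps (3.5) with $\rho=\rho_0$, where $N=n/(2m)$ in case (A) and $N=n/(4m)$ in case (B). Define $T^0$ in the same way from $R_0$. By (R1),
$$\|T_i^\omega(0)\|\le L\rho_0\sqrt n+\|q_i\|\le G_0\sqrt n$$
for a suitable constant $G_0$, and likewise for $T^0$. So all these maps belong to the stated class. Put $\varepsilon=\gamma_0/3$.

Fix the random choices of the algorithm and run it on $T^0$. This gives at most $k$ query points and an output $\hat x$, none of which depends on $\omega$. Now choose $\omega$ uniformly at random. By (R4), outside an event of probability at most $(k+1)me^{-N\eta^2/8}$, the maps $T^\omega$ and $T^0$ agree at all the query points and on the cube $\|x-\hat x\|_\infty\le\varepsilon$. In that case the algorithm also returns $\hat x$ when it is run on $T^\omega$.

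We claim that $\hat x$ is then not an $\varepsilon$-solution for $T^\omega$. This is clear if the cube contains no feasible point. Otherwise let $\bar x$ be a point of the cube which is feasible for $T^\omega$. For some $\lambda$,
$$R_0(\bar x-\rho_0\mathbf 1)=R_\omega(\bar x-\rho_0\mathbf 1)\ge q_\lambda.$$
By (R3), there is a point $x'$ feasible for $T^\omega$ with
$$x'\le\bar x-3\varepsilon\mathbf 1\le\hat x-2\varepsilon\mathbf 1<\hat x-\varepsilon\mathbf 1.$$
This proves the claim.

Averaging over the random choices of the algorithm gives $1/2\le(k+1)me^{-N\eta^2/8}$. The theorem follows with $c=\eta^2/(32m)$. ∎

*Remark.* Take the constants $L,G_0,\varepsilon$ of Theorem 4.2. For every map in $\mathcal T(n,L,G_0\sqrt n)$, the iteration (1.1) comes within $\varepsilon$ of a solution of (VVIP) and (VCP) after $O(\log n)$ evaluations. For (WMEP), the $\delta$-isotone maps of this class with $\delta\le1/\sqrt m$ need only $O(n^{(m-1)/2}\log n)$ evaluations, by Theorem 4.1. For the given $\delta>1/\sqrt m$, exponentially many are needed. Thus $\delta=1/\sqrt m$ is the exact threshold both for the existence of a common solution and for finding an approximate weak minimal element with polynomially many evaluations.
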